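# Worst-Case Guarantees for Feature Grouping in Annealed Competitive Layer Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the error of the grouping found by an annealed Competitive Layer Model (CLM), for arbitrary symmetric lateral interactions. Suppose that some grouping, with any number of groups, violates at most a fraction $\varepsilon$ of the interaction weight. We show that a CLM with $O(\varepsilon^{-5})$ layers whose rows pool squared activities finds a grouping that violates an expected fraction $O(\sqrt{\varepsilon\log(1/\varepsilon)})$. The network starts near the uniform state, is annealed under weak noise for a time linear in the number of features, and is read out by a winner-take-all rule with random layer gains. Under the Unique Games Conjecture it is NP-hard to achieve a smaller order in $\varepsilon$. For the original linear pooling we prove the weaker bound $O(1/\sqrt{\log(1/\varepsilon)})$.

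## 1 Introduction

A grouping task supplies pairwise evidence, partly contradictory, about which features belong together. We want a partition that overrules as little of this evidence as possible, and we do not know the number of groups. The problem is also known as correlation clustering [3]. A neural model of binding should solve it by its own dynamics: if the input admits a good grouping, the network should find one.

The Competitive Layer Model [17,19] represents each group by one layer of neurons. Wersing, Steil and Ritter [19] proved that it converges, and that with positive self-coupling its attractors assign each feature to at most one layer. These results say nothing about the quality of the assignment. Their later work [20] lowers a self-inhibition gradually to avoid poor minima, in the manner of mean-field annealing [16]. We know of no error bound for this procedure that holds for general interactions.

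Such bounds are known for convex programming. Suppose that the best grouping violates a fraction $\varepsilon$ of the weight. Charikar, Guruswami and Wirth [6] obtain error $O(\sqrt\varepsilon\log(1/\varepsilon))$ from a semidefinite program, and error $O(\varepsilon\log n)$ for $n$ features from a linear program. For two groups, noisy gradient dynamics on vector spins can replace the semidefinite program [12], whose low-rank local optima are all nearly optimal [14]. For many groups the program has a sign constraint for every pair of features. In a layered network nonnegative activities enforce these constraints, but they also create bad local minima.

We show that annealing avoids these minima on every input. We consider two forms of the competition between layers. Both networks start near the uniform state and are annealed under weak noise for a time $O(n)$.

- With *quadratic pooling* and a read-out with random layer gains, $O(\varepsilon^{-5})$ layers give expected error $O(\sqrt{\varepsilon\log(1/\varepsilon)})$ (Theorem 3). Under the Unique Games Conjecture, improving this order is NP-hard (Theorem 5).
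- With the *linear pooling* of [19], the expected error is $O(1/\sqrt{\log(1/\varepsilon)})$ for a suitable number of layers (Theorem 4).

The number of layers and the noise level do not depend on the number of features or on the number of groups in the best grouping.

The first bound is below the one stated in [6]. Rounding methods for unique games [7,4] should give the same order from a solved semidefinite program. Our contribution is that a recurrent network attains it, by relaxation through the given lateral connections.

The proofs borrow several ideas. The use of small dissipation in place of mixing comes from [2,13], and diffusions driven by a semidefinite solution come from [1,8]. Barak et al. [4] pass from a semidefinite solution to nonnegative vectors at logarithmic cost and round these by correlated sampling. Our read-out uses the exponential clocks of [5], and the hardness proof adapts [11].

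## 2 Model Architecture

The input consists of $n$ features of unit intensity and a nonzero symmetric matrix $f$ with zero diagonal. We split $f=f^+-f^-$ into its positive (excitatory) and negative (inhibitory) parts. We put $d_r=\sum_{r'}|f_{rr'}|$ and scale $f$ so that $\sum_r d_r=2n$. For a quantity $\phi$ attached to pairs of features, write

$$\langle\phi\rangle_\pm=\frac1{2n}\sum_{r,r'}f^\pm_{rr'}\phi_{rr'},\qquad \langle\phi\rangle=\langle\phi\rangle_++\langle\phi\rangle_- .$$

Thus $\langle\cdot\rangle$ is an average that is symmetric in $r,r'$. The *error* of a grouping $r\mapsto\alpha(r)$ is

$$\mathrm{err}=\langle \mathbf 1[\alpha(r)\ne\alpha(r')]\rangle_++\langle \mathbf 1[\alpha(r)=\alpha(r')]\rangle_- .$$

Up to an additive constant, $n\cdot\mathrm{err}$ is the lateral energy that [19] assigns to this grouping at unit activities. We compare the network with the semidefinite value

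$$\varepsilon(f)=\min\big\{\langle 1-X\rangle_++\langle X\rangle_-\;:\;X\succeq0,\ X_{rr}=1,\ X_{rr'}\ge0\big\}. \tag{1}$$

The matrix $X_{rr'}=\mathbf 1[\alpha(r)=\alpha(r')]$ is feasible. Hence $\varepsilon(f)$ is at most the error of any grouping, with any number of groups.

The network has $L\ge2$ identical layers. Feature $r$ has a *row* $x_r=(x_{r1},\dots,x_{rL})$ of nonnegative activities. Inside brackets we abbreviate $x_r,x_{r'}$ by $x,x'$. The lateral interaction contributes the two terms

$$D=\tfrac12\langle|x-x'|^2\rangle_+,\qquad N=\langle x\cdot x'\rangle_- .$$

The energy is $E=nG_s$, where the annealing parameter $s$ runs from $0$ to $S$. The inhibitory connections have the gain $b=e^{s-S}$, which reaches $1$ at the end. The vertical interaction takes one of two forms.

- *Linear pooling.* Let $\sigma(x)=\sum_\alpha x_\alpha$ and $m(x)=\sigma(x)^2-|x|^2\ge0$. Each row lies in $K=\{x\ge0:\sigma(x)\le2\}$, and the uniform state is $\bar x_{r\alpha}=1/L$. We set $S=L^2$, $c=b\,s^2/S^2$ and
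$$G_s=D+bN+2U+cP,\qquad U=\langle(\sigma(x)-1)^2\rangle,\quad P=\langle m(x)\rangle. \tag{2}$$
Then
$$-\frac{\partial E}{\partial x_{r\alpha}}=J_r\Big(h-\sum_\beta x_{r\beta}\Big)+\sum_{r'}\tilde f_{rr'}x_{r'\alpha},$$
where $J_r=(2+c)d_r$, $h=2/(2+c)$, $\tilde f=f^+-bf^-$ off the diagonal, and $\tilde f_{rr}=cd_r-\sum_{r'}f^+_{rr'}$. This is the model of [19], with a bound on the row sums and a vertical coupling proportional to $d_r$. The self-inhibition is removed as $c$ rises to $1$.

- *Quadratic pooling.* Assume $L\ge5$. Each row lies in the box $K=[0,1]^L$, and the uniform state is $\bar x_{r\alpha}=L^{-1/2}$. We set $J=\log L$, $S=J/5$, $T=(J+\frac12)(e^{4(S-s)}-1)$ and
$$G_s=D+bN+JV+TQ,\qquad V=\langle(|x|^2-1)^2\rangle,\quad Q=\Big\langle\sum_\alpha x_\alpha^4\Big\rangle. \tag{3}$$
Then
$$-\frac{\partial E}{\partial x_{r\alpha}}=2d_rx_{r\alpha}\Big(J\big(1-\sum_\beta x_{r\beta}^2\big)-Tx_{r\alpha}^2\Big)+\sum_{r'}f^+_{rr'}(x_{r'\alpha}-x_{r\alpha})-b\sum_{r'}f^-_{rr'}x_{r'\alpha}.$$
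The lateral connections are still linear and stay within layers. The competition in a row acts on squared activities, and the self-inhibition $T$ falls to zero.

All terms of (2) and (3) are nonnegative. In both cases the activities follow the constrained gradient dynamics with noise of intensity $\eta>0$,

$$dx=-n\nabla G_s(x)\,dt+\sqrt{2\eta}\,dB_t,\qquad s=\eta^2t/n, \tag{4}$$

with normal reflection at the boundary of the convex set $K^n$ [18]. The initial density on $K^n$ is proportional to $\exp(-|x-\bar x|^2/\eta)$. A run lasts for the time $Sn/\eta^2$.

At the end, each row selects a winner. For linear pooling, $\alpha(r)$ maximizes $x_{r\alpha}$. For quadratic pooling,

$$\alpha(r)=\arg\max_\alpha\; x_{r\alpha}^2/\gamma_\alpha , \tag{5}$$

where $\gamma_1,\dots,\gamma_L$ are independent standard exponential variables. They are shared by all rows and are independent of (4). Ties are broken arbitrarily.

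## 3 Stability and Dissipation Analysis

We first show that a bound for (3) cannot come from a description of its attractors alone.

**Theorem 1.** *For every $L\ge5$ and $0<\theta<1$ there is an input that has a grouping of error zero, but for which the energy (3) has, at every $s\in[0,S]$, a strict local minimum whose read-out has error $\theta$.*

*Proof.* Take $L$ disjoint pairs of features and only inhibitory weights. Spread a fraction $\theta$ of the weight evenly over these pairs, and the rest evenly over all other pairs. The grouping into singletons has error zero.

Let the two features of the $\alpha$-th pair be active only in layer $\alpha$, with activities $y,y'$. On this face of $K^n$, the energy is proportional to the sum over the $L$ pairs of

$$b\theta yy'+\tfrac12\big(J(y^2-1)^2+Ty^4+J(y'^2-1)^2+Ty'^4\big).$$

This expression is stationary at $y^2=y'^2=(2J-b\theta)/(2J+2T)\in(0,1)$. Its Hessian there has diagonal entries $4J-3b\theta$ and off-diagonal entries $b\theta$, so it is positive definite. The derivative of the energy in each silent coordinate is strictly positive, because the pair occupying that layer inhibits it. The state is therefore a strict local minimum. Its read-out violates exactly the $L$ pairs. $\square$

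We must therefore follow the dynamics. Let $\rho$ be the density of the state with respect to the uniform probability measure on $K^n$. Define the free energy per feature and the associated force by

$$F(s)=\mathbb E\,G_s+\frac\eta n\,\mathbb E\log\rho,\qquad \xi=n\nabla G_s+\eta\nabla\log\rho .$$

Relative entropy is nonnegative, so $\mathbb E\,G_s\le F(s)$.

We use standard facts about reflected diffusions. The density is the weak $H^1$ solution of $\partial_t\rho=\operatorname{div}(\rho\xi)$ with no flux through the boundary. On finite time intervals it stays between two positive constants, by the maximum principle applied to $\rho e^{nG_s/\eta}$. Consequently $F$ is absolutely continuous, and for almost every $s$

$$F'(s)=\mathbb E\,\partial_sG_s-I/\eta^2,\qquad I=\mathbb E|\xi|^2. \tag{6}$$

Initially the rows are independent. Each has mean distance $O(\sqrt\eta)$ from its uniform state, and its log-density is at most $O(\log(1/\eta))$. Since $G_0$ is an average of fixed polynomials in two rows, for $\eta\le1/2$ we have

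$$F(0)\le G_0(\bar x)+C_L\sqrt\eta , \tag{7}$$

where $C_L$ depends only on $L$. For (3) the individual coordinates are independent as well, and $C_L$ is polynomially bounded in $L$.

We now compare (4) with a diffusion that may use knowledge of the best grouping. Call a vector field on a polytope *tangent* if its normal component vanishes on every facet. Let $\Psi:K\to\mathbb R^{L\times L}$ and $w:K\to\mathbb R^L$ be polynomial maps such that $w$ and the columns of $\Psi$ are tangent. Let $X\succeq0$ be an $n\times n$ matrix with unit diagonal. Take centered, jointly Gaussian vectors $\zeta_r\in\mathbb R^L$, independent of the network, with $\mathbb E_\zeta\,\zeta_{r\alpha}\zeta_{r'\beta}=X_{rr'}\delta_{\alpha\beta}$. Define a random field $v$ on $K^n$ and an operator $\mathcal L$ by

$$v_r=\Psi(x_r)\zeta_r,\qquad \mathcal L\phi=\tfrac12\,\mathbb E_\zeta\nabla^2\phi(v,v)+\tfrac12\sum_r w(x_r)\cdot\nabla_r\phi . \tag{8}$$

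**Theorem 2.** *There is a constant $C$, depending only on $K$, $\Psi$ and $w$, such that for $\eta\le1/C$ and almost every $s$,*

$$F'(s)\le\mathbb E\big[(\partial_s+\mathcal L)G_s\big]+C\eta .$$

*Proof.* Fix $s$ and write $G=G_s$. For a smooth tangent field $u$ on $K^n$, put $\partial_u=u\cdot\nabla$ and

$$A_u=\partial_uG-\frac\eta n\operatorname{div}u .$$

For smooth $\phi$, the integral of $\operatorname{div}(\rho\phi u)$ vanishes. Substituting $\eta\nabla\log\rho=\xi-n\nabla G$ gives

$$\frac\eta n\,\mathbb E\,\partial_u\phi=\mathbb E\Big[\phi\Big(A_u-\frac{u\cdot\xi}n\Big)\Big].$$

We apply this with $\phi=1$ and with $\phi=A_u$. In the second case we use $A(A-B)\ge-B^2/4$. The results are

$$\mathbb E A_u\ge-\frac{\sup|u|}{n}\sqrt I,\qquad \mathbb E\,\partial_uA_u\ge-\frac{\sup|u|^2}{4\eta n}\,I . \tag{9}$$

Let $z$ be the field with rows $z_r=w(x_r)-\mathbb E_\zeta\,\partial_vv_r$. Because $X_{rr}=1$, the row $z_r$ is a fixed polynomial in $x_r$, the same for all $r$. The field $z$ is tangent: on a facet, the normal component of $v$ vanishes identically, and $\partial_v$ differentiates along that facet. From $\partial_v\partial_vG=\nabla^2G(v,v)+(\partial_vv)\cdot\nabla G$ we obtain

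$$2\mathcal LG=\mathbb E_\zeta\,\partial_vA_v+A_z+\frac\eta n\big(\mathbb E_\zeta\,\partial_v\operatorname{div}v+\operatorname{div}z\big).$$

Each of $|v|^2$, $|z|^2$, $\partial_v\operatorname{div}v$ and $\operatorname{div}z$ is a sum of $n$ terms that involve one row each. Hence the four quantities

$$\mathbb E_\zeta\sup|v|^2,\qquad \sup|z|^2,\qquad \sup|\mathbb E_\zeta\,\partial_v\operatorname{div}v|,\qquad \sup|\operatorname{div}z|$$

are at most $C_0n$, where $C_0\ge1$ depends only on $K,\Psi,w$. Apply the first inequality of (9) to $z$, and the second to $v$ for each fixed $\zeta$. With $C=2C_0$ this gives

$$2\,\mathbb E\,\mathcal LG\ge-\frac{C_0I}{4\eta}-\sqrt{C_0I}-2C_0\eta\ge-2C\Big(\eta+\frac I\eta\Big).$$

For $\eta\le1/C$ it follows that $-I/\eta^2\le-CI/\eta\le\mathbb E\,\mathcal LG+C\eta$. Insert this into (6). $\square$

The assignment theorem of [19] tests an equilibrium by perturbing one row. Theorem 2 perturbs all rows at once, coherently within each group encoded by $X$, and it applies away from equilibrium. The matrix $X$ occurs only in the analysis. No mixing of (4) is required.

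## 4 Error Bounds for Grouping Tasks

In the next two proofs, $X$ is a minimizer of (1) and $\varepsilon=\varepsilon(f)$. We put $\kappa=1-X_{rr'}$ on excitatory pairs and $\kappa=X_{rr'}$ on inhibitory pairs. Then $0\le\kappa\le1$ and $\langle\kappa\rangle=\varepsilon$. The following theorem is our main result.

**Theorem 3.** *For every $L\ge5$ there is $\eta_0(L)>0$, with $1/\eta_0(L)$ polynomially bounded in $L$, such that the following holds. For every $n$, every $f$ and every $0<\eta\le\eta_0(L)$, the network (3), (4) with read-out (5) satisfies*

$$\mathbb E\,\mathrm{err}\le3\sqrt{\big(\varepsilon(f)+8L^{-1/5}\big)\log L}.$$

*In particular, if some grouping has error at most $\varepsilon_0\in(0,\frac12]$, then $L=\lceil\varepsilon_0^{-5}\rceil$ layers give expected error $O(\sqrt{\varepsilon_0\log(1/\varepsilon_0)})$.*

*Proof.* We choose a comparison operator, use it to bound the final energy, and then analyze the read-out.

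*i) The operator.* Let $\chi(y)=1-y^2$. In (8) take

$$\Psi(x)=\operatorname{diag}\big(x_\alpha\chi(x_\alpha)\big),\qquad w_\alpha(x)=-x_\alpha\chi(x_\alpha)^2 .$$

These fields are tangent to the box. They act on each coordinate separately, so the constant of Theorem 2 is $O(L)$. For a single activity $y=x_{r\alpha}$ and a single row, direct differentiation gives

$$\mathcal Ly^2=0,\qquad \mathcal Ly^4=4y^4\chi(y)^2,\qquad \mathcal L(|x_r|^2-1)^2=4\sum_\alpha x_{r\alpha}^4\chi(x_{r\alpha})^2 .$$

Hence $\mathcal LQ\le4Q$ and $\mathcal LV\le4Q$.

Now take two activities $y=x_{r\alpha}$ and $y'=x_{r'\alpha}$ in the same layer, and write $\chi=\chi(y)$, $\chi'=\chi(y')$. Then

$$\mathcal L(yy')=-\tfrac12yy'\Big(X_{rr'}(\chi-\chi')^2+(1-X_{rr'})(\chi^2+\chi'^2)\Big).$$

For $y,y'\in[0,1]$ we have $yy'(\chi-\chi')^2\le y^4+y'^4$ and

$$0\le yy'\big(1-\tfrac12(\chi^2+\chi'^2)\big)\le yy'(y^2+y'^2)\le y^4+y'^4 .$$

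Since $0\le X_{rr'}\le1$, it follows that

$$\big|\mathcal L(yy')+(1-X_{rr'})\,yy'\big|\le y^4+y'^4. \tag{10}$$

*ii) The final energy.* Sum (10) over the layers and average over pairs. Using $\mathcal Ly^2=0$, we find

$$\mathcal LD\le\langle\kappa\,x\cdot x'\rangle_++2\Big\langle\sum_\alpha x_\alpha^4\Big\rangle_+,\qquad N+\mathcal LN\le\langle\kappa\,x\cdot x'\rangle_-+2\Big\langle\sum_\alpha x_\alpha^4\Big\rangle_- .$$

The schedule satisfies $\partial_sb=b\le1$ and $\partial_sT=-4T-4J-2$. Therefore

$$(\partial_s+\mathcal L)G_s\le\langle\kappa\,x\cdot x'\rangle+(2+4J+4T+\partial_sT)\,Q=\langle\kappa\,x\cdot x'\rangle .$$

By symmetry of the average and the inequality $t\le\frac54+(t-1)^2$,

$$\langle\kappa\,x\cdot x'\rangle\le\langle\kappa|x|^2\rangle\le\tfrac54\varepsilon+V\le\tfrac54\varepsilon+G_s/J .$$

Theorem 2 now gives $F'\le F/J+\frac54\varepsilon+C\eta$. Since $S=J/5$, Gronwall's inequality yields

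$$F(S)\le e^{1/5}\big(F(0)+\varepsilon J/4+C\eta S\big).$$

At the uniform state, $D=V=0$, $N\le1$ and $Q=1/L$. Hence

$$G_0(\bar x)\le e^{-S}+(J+\tfrac12)e^{4S}/L=(J+\tfrac32)L^{-1/5}.$$

We have $J\ge\log5>1.6$. Choose $\eta_0\le\min(1/2,1/C)$ so that $C_L\sqrt{\eta_0}+C\eta_0S\le0.1\,L^{-1/5}$; an inverse polynomial in $L$ suffices. By (7),

$$\mathbb E\,G_S\le F(S)\le\tfrac14e^{1/5}\big(\varepsilon+8L^{-1/5}\big)\log L. \tag{11}$$

*iii) The read-out.* Fix the final state. The pairs in which $|x|^2<\frac12$ or $|x'|^2<\frac12$ have total weight at most $8V$. For any other pair, put $p_\alpha=x_\alpha^2$, $p'_\alpha=x_\alpha'^2$ and $M=\sum_\alpha\max(p_\alpha,p'_\alpha)\ge\frac12$.

The first row selects $\alpha$ with probability $p_\alpha/|x|^2$, and similarly for the second. The probability that they agree is therefore at most

$$\sum_\alpha\min\Big(\frac{p_\alpha}{|x|^2},\frac{p'_\alpha}{|x'|^2}\Big)\le\frac{x\cdot x'}{|x||x'|}\le2\,x\cdot x' .$$

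If $p_\alpha p'_\alpha>0$, then conditioning on $\gamma_\alpha$ shows that both rows select $\alpha$ with probability

$$\Big(\sum_\beta\max\big(p_\beta/p_\alpha,\;p'_\beta/p'_\alpha\big)\Big)^{-1}\ge\frac{\min(p_\alpha,p'_\alpha)}M .$$

Since $|x+x'|^2\le4M$, the probability that they disagree is at most

$$\frac1M\sum_\alpha|p_\alpha-p'_\alpha|\le\frac{|x-x'|\,|x+x'|}M\le2\sqrt2\,|x-x'| .$$

By Cauchy–Schwarz, $\langle|x-x'|\rangle_+\le\sqrt{2D}$. Since $G_S=D+N+JV$ and $J>1.6$,

$$\mathbb E_\gamma\,\mathrm{err}\le4\sqrt D+2N+8V\le4\sqrt{G_S}+5G_S .$$

If $G_S\le1/25$, the right side is at most $5\sqrt{G_S}$. Otherwise $\mathrm{err}\le1\le5\sqrt{G_S}$. Thus $\mathbb E\,\mathrm{err}\le5\sqrt{\mathbb E\,G_S}$ by Jensen's inequality. The claim follows from (11), because $\frac52e^{1/10}<3$. $\square$

Inequality (10) shows how binding and separation are reconciled. Up to quartic terms, the comparison diffusion preserves the overlap of two rows from the same group, while the overlap of rows from different groups decays at unit rate. This decay pays for the rising inhibition, and the falling self-inhibition pays for the quartic terms. Contradictory evidence costs $O(\varepsilon)$ per unit of $s$, and the schedule has length only $\frac15\log L$.

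The same method applies to the piecewise linear network, with a weaker dependence on $\varepsilon$.

**Theorem 4.** *There is an absolute constant $C_1$, and for every $L\ge2$ there is $\eta_1(L)>0$, such that the following holds. For every $n$, every $f$ and every $0<\eta\le\eta_1(L)$, the network (2), (4), read out by the largest activity in each row, satisfies*

$$\mathbb E\,\mathrm{err}\le C_1\big(1/L+e^{L^2}\varepsilon(f)\big).$$

*In particular, if some grouping has error at most $\varepsilon_0\in(0,e^{-8}]$, then $L=\lfloor(\frac12\log(1/\varepsilon_0))^{1/2}\rfloor$ layers give expected error $O(1/\sqrt{\log(1/\varepsilon_0)})$.*

*Proof.* In (8) take $w=0$ and

$$\Psi(x)=\tfrac19\big(\sigma(x)\operatorname{diag}(x)-xx^{\mathsf T}\big).$$

The columns of $\Psi$ sum to zero, and row $\alpha$ of $\Psi$ vanishes when $x_\alpha=0$. Hence the columns are tangent to $K$, and $\mathcal LU=0$. The matrix $\Psi$ is positive semidefinite with trace $m/9\le4/9$. In the Frobenius norm this gives $m^2/(81L)\le\|\Psi\|^2\le1$.

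Use primes for values at $x'$, and a colon for the Frobenius inner product. Then

$$\mathcal Lm=-\|\Psi\|^2,\qquad \mathcal L(x\cdot x')=X_{rr'}\,\Psi:\Psi',$$

$$\mathcal L\,\tfrac12|x-x'|^2=\tfrac12\|\Psi-\Psi'\|^2+(1-X_{rr'})\,\Psi:\Psi' .$$

On $K$ we have $|x|\le\sigma\le2$, so $9\|\Psi-\Psi'\|\le2|\sigma-\sigma'|+6|x-x'|$. Together with $\langle(\sigma-\sigma')^2\rangle\le4U$, this gives

$$\tfrac12\langle\|\Psi-\Psi'\|^2\rangle_+\le\tfrac1{81}(16U+72D).$$

Therefore $\mathcal LD\le D+U+\langle\kappa\rangle_+$ and $\mathcal LN\le\langle\kappa\rangle_-$. Since $\partial_sc=c+2bs/S^2$,

$$(\partial_s+\mathcal L)G_s\le G_s+\varepsilon+\frac b{S^2}\Big\langle2sm-\frac{(sm)^2}{81L}\Big\rangle\le G_s+\varepsilon+\frac{81Lb}{S^2}.$$

Theorem 2 and Gronwall's inequality give

$$F(S)\le e^S\big(F(0)+\varepsilon+C\eta\big)+81L/S .$$

Here $G_0(\bar x)\le e^{-S}/L$ and $S=L^2$. By (7), for $\eta$ small enough in terms of $L$,

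$$\mathbb E\,G_S\le83/L+e^{L^2}\varepsilon .$$

Call a row *decided* if $(\sigma-1)^2+m\le1/100$. Since $m\ge\sigma(\sigma-\max_\alpha x_\alpha)$, a decided row has one activity above $0.88$ and all others below $0.02$. A violated excitatory pair of decided rows therefore has $\frac12|x-x'|^2>\frac12$. A violated inhibitory pair of decided rows has $x\cdot x'>\frac12$. The pairs that contain an undecided row have total weight at most $200(U+P)$. Hence

$$\mathrm{err}\le2D+2N+200(U+P)\le200\,G_S .\qquad\square$$

The order $1/L$ cannot be improved. For uniform inhibition between all features we have $\varepsilon(f)=0$, while every grouping into $L$ groups has error at least $(n/L-1)/(n-1)$.

Finally we show that the order in Theorem 3 is the limit for efficient computation, assuming the Unique Games Conjecture [9]. A *unique game* is a bipartite graph, regular on the left, with a permutation $\pi_{uv}$ of $[R]$ on each edge. A labelling $\ell$ satisfies the edge if $\ell(u)=\pi_{uv}(\ell(v))$. The *value* of the game is the largest fraction of edges that a labelling satisfies. In the form used in [10,11], the conjecture says that for every $\delta>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\delta$ from value at most $\delta$.

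We also need a theorem on noise stability. From now on $\varepsilon$ is a free parameter. For $g:[q]^R\to[0,1]$ let $\mathrm{Stab}(g)=\mathbb E\,g(z)g(z')$, where $z$ is uniform and $z'$ resamples each coordinate of $z$ independently with probability $\varepsilon$. Let $\mathrm{Inf}_i^{\le k}(g)$ be the sum of the squared norms of the Efron–Stein components of $g$ that involve coordinate $i$ and have degree at most $k$. Let $Z,Z'$ be standard Gaussians with correlation $1-\varepsilon$, and put $\Gamma(\mu)=\Pr(Z>t,Z'>t)$, where $\Pr(Z>t)=\mu$. Mossel, O'Donnell and Oleszkiewicz [15, Theorem 4.4] prove that for all $q\ge2$, $\varepsilon\in(0,1)$ and $\nu>0$ there are $k$ and $\tau>0$, independent of $R$, such that

$$\max_i\mathrm{Inf}_i^{\le k}(g)\le\tau\quad\Longrightarrow\quad\mathrm{Stab}(g)\le\Gamma(\mathbb Eg)+\nu. \tag{12}$$

**Theorem 5.** *Assume the Unique Games Conjecture. There is $c_0>0$ such that, for every sufficiently small rational $\varepsilon>0$, it is NP-hard to distinguish inputs that have a grouping of error at most $\varepsilon$ from inputs on which every grouping has error at least $c_0\sqrt{\varepsilon\log(1/\varepsilon)}$.*

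*Proof.* We may allow loops and parallel links of either sign. To remove them, replace each link by a path through two new features. Give all three links of the path the old weight, make the first two excitatory, and give the last the old sign. The minimum violated weight is unchanged, so the minimum error is divided by three.

Put $q=\lceil1/\varepsilon\rceil$ and $\nu=\varepsilon/q$. Take $k,\tau$ from (12), and choose $\delta<\min(\varepsilon,\tau^2/(8k))$. Given a unique game, the features are the pairs $(v,y)$, where $v$ is a right vertex and $y\in[q]^R$. The weights are the probabilities in the following experiment. Choose a uniform left vertex $u$, two independent uniform neighbours $v,v'$, and a uniform $z\in[q]^R$. Link $(v,z\circ\pi_{uv})$ to $(v',z'\circ\pi_{uv'})$, where with equal probability either

- the link is excitatory and $z'$ is the noisy copy of $z$ defined above, or
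- the link is inhibitory and $z'$ is uniform and independent of $z$.

Suppose that a labelling $\ell$ has value at least $1-\delta$. Grouping $(v,y)$ by $y_{\ell(v)}$ gives error at most $2\delta+\varepsilon/2+1/(2q)\le3\varepsilon$.

Suppose now that the value is at most $\delta$, and take any grouping. Merging its groups at random into $q$ classes raises the expected error by at most $\varepsilon$. At this cost we may assume that there are at most $q$ groups. Let $h_{v\alpha}(y)$ indicate that $(v,y)$ lies in group $\alpha$. Put $g_{u\alpha}(z)=\mathbb E_{v\sim u}\,h_{v\alpha}(z\circ\pi_{uv})$ and $\mu_{u\alpha}=\mathbb E\,g_{u\alpha}$. Then

$$\mathrm{err}=\tfrac12\,\mathbb E_u\sum_\alpha\big(\mu_{u\alpha}-\mathrm{Stab}(g_{u\alpha})+\mu_{u\alpha}^2\big), \tag{13}$$

and every summand is nonnegative.

We claim that for at least half of the vertices $u$, all $g_{u\alpha}$ satisfy the hypothesis of (12). Suppose not, and label each offending $u$ by a coordinate $i$ of influence above $\tau$. The numbers $H_j(v)=\sum_\alpha\mathrm{Inf}_j^{\le k}(h_{v\alpha})$ satisfy $H_j(v)\le1$ and $\sum_jH_j(v)\le k$. By convexity of influences, at least a fraction $\tau/2$ of the neighbours $v$ of such a $u$ have $H_{\pi_{uv}^{-1}(i)}(v)\ge\tau/2$. Label each $v$ by a random coordinate $j$ with $H_j(v)\ge\tau/2$, if one exists. There are at most $2k/\tau$ such coordinates. The labelling satisfies an expected fraction at least $\tau^2/(8k)>\delta$ of the edges, a contradiction.

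It remains to estimate $\Gamma$. Let $0<\mu\le\varepsilon^{1/3}$. For small $\varepsilon$ its threshold satisfies $t\ge(\frac12\log(1/\varepsilon))^{1/2}$. Write $Z'=(1-\varepsilon)Z+\sqrt{2\varepsilon-\varepsilon^2}\,Y$, with $Y$ an independent standard Gaussian. If $t<Z\le t+\sqrt\varepsilon$ and $Y<-1$, then $Z'\le t$. Also $\Pr(Z>t+\sqrt\varepsilon)\le e^{-t\sqrt\varepsilon}\mu$. Hence, for an absolute constant $c_1>0$,

$$\mu-\Gamma(\mu)\ge0.15\,\mu\big(1-e^{-t\sqrt\varepsilon}\big)\ge c_1\mu\sqrt{\varepsilon\log(1/\varepsilon)} .$$

For $\mu>\varepsilon^{1/3}$ and small $\varepsilon$, the term $\mu^2$ exceeds the same bound, and $\mu-\Gamma(\mu)\ge0$. Since $\sum_\alpha\mu_{u\alpha}=1$, equations (12) and (13) show that the original grouping has error at least

$$\tfrac14\Big(c_1\sqrt{\varepsilon\log(1/\varepsilon)}-\varepsilon\Big)-\varepsilon .$$

Dividing the errors in both cases by three proves the theorem. $\square$

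## 5 Conclusion

An annealed layered network with enough layers finds a nearly consistent grouping whenever one exists, with no statistical or geometric assumption on the symmetric lateral interaction. The reason is that under slow annealing the free energy grows no faster, up to a small noise term, than the energy would along a diffusion that knows the best grouping. With quadratic pooling and random layer gains in the read-out, the expected error is $O(\sqrt{\varepsilon\log(1/\varepsilon)})$, although the energy can have very poor local minima throughout the schedule. Under the Unique Games Conjecture, improving this order is NP-hard.

The bounds are asymptotic, and their constants give no information for the five or ten layers simulated in [19]. For linear pooling we have proved only a logarithmic rate. Whether that network also achieves a power of $\varepsilon$ remains open.
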